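\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Vpool}{V_{\mathrm{pool}}}
\newcommand{\Vtrue}{V_{\mathrm{true}}}
\newcommand{\Vadv}{V_{\mathrm{adv}}}
\newcommand{\Vbse}{V_{\mathrm{BSE}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Commitment with Signaling under Unfavorable Tie-breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

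\begin{document}
\maketitle

\begin{abstract}
In a Bayesian Stackelberg game with signaling, each player knows something that the other does not: the leader sees her realized action, and the follower knows his type, which he may misreport. When the follower resolves ties between reports by a fixed rule, Li and Zhu find an $\epsilon$-equilibrium by an exponential-time enumeration. The known linear programs for the game assume instead that an indifferent follower tells the truth. This work asks: \emph{What can the leader obtain without that assumption, and how quickly can she compute it?} Call two types twins if they rank all signaling schemes alike. For every game and every tie-breaking rule common to the types, we show that the leader's value is the optimum of one linear program in which twins share a scheme. This gives an $\epsilon$-equilibrium in time polynomial in the input size and $\log(1/\epsilon)$ for almost every game. In general, the exponent is linear in the size of the largest class of twins, which is optimal under the Exponential Time Hypothesis. If the follower breaks all ties against the leader, the problem takes polynomial time in every game. Deciding whether an exact equilibrium exists is NP-complete, even without twins.
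\end{abstract}

\section{Introduction}
A player with private information can profit from choosing what to disclose. The choice becomes delicate when her opponent has private information too, because the best disclosure depends on who he is, and she can only find out by asking him. This paper studies that situation in Stackelberg games. The leader commits to a mixed strategy and, for each type that the follower might report, to a signal about her realized action. The follower then reports whichever type brings him the most useful signal.

Two treatments of this game are known. Xu et al.~\cite{xu} solve it by a linear program, in which a follower who is indifferent between reports tells the truth. Li and Zhu~\cite{lizhu}, who call the game \texttt{sigBSG}, let him follow a fixed rule, such as choosing the optimal report of smallest index. They observe that the leader's payoff is then discontinuous and that her supremum may be out of reach. Their main theorem~\cite[Theorem 2]{lizhu} finds an $\epsilon$-equilibrium with the running time bound $O\big(\binom{K^{K+2}}{K|\hat\Xi|}K^K\big)$. Here $K$ is the number of types, and $\hat\Xi$ is a set of beliefs that can itself be exponentially large. The distinction between the treatments matters: in the basic market example, the optimal truthful commitment does worse under the smallest-index rule than not signaling at all. Can the leader efficiently find a good commitment when ties between reports do not go her way?

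We show that the answer depends on the \emph{twins} in the game, that is, on types with the same preferences over signaling schemes. The leader can separate all other types at an arbitrarily small cost. Twins cannot be separated by a rule they share. Let $n$ be the bit size of the game, and let the leader have $M$ actions and the follower $N$. Let $r\geq1$ be the size of the largest class of twins, not counting types with a strictly dominant action. Almost every game has $r=1$.

This work makes three contributions. 1) For every rule common to the types, we express the leader's value as a single linear program, and we compute an $\epsilon$-equilibrium in time $n^{O(\min\{r,M\})}\poly\log(1/\epsilon)$ (Theorem~\ref{thm:main}). 2) Against a follower who resolves ties between reports and between actions adversarially, we compute the value and an $\epsilon$-optimal commitment in polynomial time, with no assumption on the game (Theorem~\ref{thm:adv}). For almost every game, all tie-breaking conventions turn out to give the same value. 3) We prove matching lower bounds. Under standard complexity assumptions, the exponent in the first result is optimal in both $r$ and $M$, and the result fails for type-dependent rules (Theorem~\ref{thm:hard}). Deciding whether the supremum is attained is NP-complete even when $r=1$ (Theorem~\ref{thm:exist}).

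\section{A Running Example}\label{sec:example}
We take the market entry game of~\cite{xu}, with the prior used in~\cite{lizhu}. An incumbent firm (the leader) stays idle ($i_0$) or devotes itself to product 1 or product 2 ($i_1$ or $i_2$). A start-up (the follower) makes product 1 with probability $11/20$ and product 2 with probability $9/20$, and either enters the market or leaves. The leader earns 1 if he leaves and 0 otherwise. Table~\ref{tab:payoff} lists the gain $g_k$ of type $k$ from leaving, and we measure his utility relative to always entering.

\begin{table}[h]
\centering
\caption{The follower's gain from leaving the market.}\label{tab:payoff}
\begin{tabular}{|c|c|c|c|}
\hline
 & $i_0$ & $i_1$ & $i_2$\\ \hline
$g_1$ & $-2$ & $1$ & $-2$\\ \hline
$g_2$ & $-1$ & $-1$ & $1$\\ \hline
\end{tabular}
\end{table}

Type 1 leaves when his belief in $i_1$ is at least $2/3$, and type 2 when his belief in $i_2$ is at least $1/2$. No belief does both. Hence the leader earns at most $11/20=121/220$ if the two types receive the same signal, and she earns this much without signaling.

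For any commitment with mixed strategy $x$, let $s_i$ be the probability that the leader plays $i$ and a follower of type 1 leaves. Define $t_i$ likewise for type 2. Expanding both sides verifies that
\begin{align}\label{eq:cert}
171-121\sum_i s_i-99\sum_i t_i={}&50\ip{g_1}{s}+72\ip{g_2}{t}+48\ip{g_1}{s+t-x}+75\ip{g_2}{s+t-x}\nonumber\\
&+150(s_0+x_2-t_2)+144(t_0+x_1-s_1).
\end{align}
Every term on the right is nonnegative. For the first two, each type could always enter. For the next two, each type could copy the other's report and then take the opposite action. For the last two, $0\le s,t\le x$. So the leader never earns more than $171/220$.

Equality holds for $x=(1,6,4)/11$, $s=(0,6,3)/11$ and $t=(0,4,4)/11$, where, as in~\cite{xu}, the idle action serves to make truthful reporting optimal. Under this commitment, however, each type gains exactly 0 from each report. With the smallest-index rule both report type 1, and the leader earns only $117/220$. No other commitment attains $171/220$ under this rule either. By~\eqref{eq:cert}, both types would gain 0, which every report guarantees, so they would again report alike.

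The leader can nevertheless come arbitrarily close. With a small probability $\eta$, which she reveals when it occurs, she plays uniformly and tells a follower who reported $k$ whether her action is $i_k$. Each type now gains $\eta/3$ from the truth and 0 from the lie. Thus the value under the smallest-index rule is $171/220$, and there is no exact equilibrium. Section~\ref{sec:char} determines how far such a repair goes in general.

\subsection{Related Works}
\paragraph{Signaling Commitment}
Conitzer and Korzhyk~\cite{ck} study commitment to correlated strategies, and Xu et al.~\cite{xu} add follower types and incentive constraints. Polynomial-time algorithms are also known for persuasion with type reporting~\cite{cmg} and for general principal-agent problems~\cite{ghwx}. All three algorithms with types assume that an indifferent agent reports truthfully. The merging argument of Lemma~\ref{lem:merge} is theirs, adapted to groups of types. For the smallest-index rule, we know of no algorithm other than that of Li and Zhu~\cite{lizhu}, and of no lower bound.

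\paragraph{Tie-breaking}
Without type reports, ties between actions are generically irrelevant to the value. This is shown for Stackelberg games by von Stengel and Zamir~\cite{vsz} and for persuasion by Lipnowski, Ravid and Shishkin~\cite{lrs}; see also~\cite{ghs}. We use their technique of moving beliefs into the interior of best-response regions. In a model with reports, Gan et al.~\cite{gan19} examine robustness to ties experimentally. Followers who may be suboptimal by a fixed margin lead to a different problem, studied in~\cite{rse,yz}.

\paragraph{Information Design and Implementation}
We describe signals through posterior beliefs, following Kamenica and Gentzkow~\cite{kg}. Making incentives strict by running a separating mechanism with small probability is an idea from virtual implementation~\cite{am}; see also~\cite{es}. Our task is to identify what can be separated when information is the only instrument, and to solve the problem that remains. Approximation by serving the most valuable type appears in~\cite{lcm,gan19,cs}, and reductions from independent set appear in~\cite{lcm,gan19}. Those reductions concern other models and do not apply to ours, whose truthful version is tractable.

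\section{Signaling and Reporting in Bayesian Stackelberg Games}
This section recalls the model of~\cite{lizhu} and makes the reporting rule explicit. We write $[m]=\{1,\dots,m\}$ and $\Delta_M$ for the probability simplex in $\R^M$. For $z\in\R^M_+$, let $z(S)=\sum_{i\in S}z_i$ and $|z|=z([M])$. The indicator vector of $S$ is $\one_S$, and $\one$ is the all-ones vector.

\subsection{The Model}
The follower has type $k\in[K]$ with probability $\mu_k$. His action $j\in[N]$ gives him the payoff vector $F^k_j\in\R^M$ and gives the leader $L_j\in[0,1]^M$, both indexed by her action. In statements about algorithms these data are rational, of total bit size $n$. For $z\in\R^M_+$ define
\[
f_k(z)=\max_j\ip{z}{F^k_j},\qquad BR^k(z)=\argmax_j\ip{z}{F^k_j},\qquad v_k(z)=\max_{j\in BR^k(z)}\ip{z}{L_j}.
\]
These functions are positively homogeneous, and $f_k$ is subadditive. As in~\cite{lizhu}, ties between actions favor the leader, except in Section~\ref{sec:adv}. We say that type $k$ \emph{plays} the smallest $j$ that attains $v_k(z)$.

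A \emph{scheme} is a finite list $\pi=(z_s)_s$ of vectors in $\R^M_+$ whose sum, the \emph{mean}, lies in $\Delta_M$. The $i$th entry of $z_s$ is the probability of playing $i$ and sending signal $s$. Equivalently, $\pi$ is the distribution that gives probability $|z_s|$ to the belief $z_s/|z_s|$. For a positively homogeneous $g$, its expectation is $\pi(g)=\sum_s g(z_s)$. To \emph{mix} schemes, we scale their lists and concatenate them, so that $\pi(g)$ is linear under mixing.

A \emph{commitment} $\bpi=(\pi^1,\dots,\pi^K)$ consists of one scheme per report, all with the same mean $x$. The follower observes $\bpi$, reports some $l$, receives a signal from $\pi^l$, and acts.

\subsection{The Solution Concept}
The optimal reports of type $k$ form the set $A_k(\bpi)=\argmax_l\pi^l(f_k)$. A \emph{reporting rule} $\psi$ selects $\psi_k(\bpi)\in A_k(\bpi)$.

\begin{definition}
The leader's payoff is $V_\psi(\bpi)=\sum_k\mu_k\,\pi^{\psi_k(\bpi)}(v_k)$, and her value is $V_\psi^*=\sup_{\bpi}V_\psi(\bpi)$. A commitment is a signaling Bayesian Stackelberg equilibrium (sigBSE) if it attains $V_\psi^*$, and an $\epsilon$-sigBSE if $V_\psi(\bpi)>V_\psi^*-\epsilon$.
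\end{definition}

A rule is \emph{common} if $\psi_k(\bpi)=\chi(A_k(\bpi))$ for one function $\chi$ that does not depend on $k$. It is a \emph{priority rule} if each type has his own ordering of the reports and takes the first optimal one. The smallest-index rule is both. The priority rule that puts the truth first is the case solved in~\cite{xu}. The value without signaling is $\Vbse=\max_{b\in\Delta_M}\sum_k\mu_kv_k(b)$. It is at most $V^*_\psi$, because the leader may send no information.

\section{Equilibrium Characterization}\label{sec:char}
All schemes in a commitment have the same mean. Therefore, adding a linear function to $f_k$, or multiplying it by a positive constant, does not change $A_k(\bpi)$.

\begin{definition}
Types $k$ and $l$ are \emph{twins} if $f_k-\lambda f_l$ is linear on $\R^M_+$ for some $\lambda>0$. A type is \emph{flat} if $f_k$ is linear, and \emph{inert} if he has a strictly dominant action. The \emph{multiplicity} $r$ is the least positive integer such that each equivalence class of twins contains at most $r$ types that are not inert.
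\end{definition}

Twins always have the same optimal reports, but they may act differently and be worth different amounts to the leader. The flat types, if there are any, form one class, and all reports are optimal for them. Inert types are flat, and the leader's payoff from them depends only on the mean. The classes can be computed in polynomial time (Lemma~\ref{lem:twins} in Appendix~\ref{app:geom}).

Let $\mathcal C$ be a partition of the types into blocks of mutual twins. Fix a representative of each block $c$, and denote him by $c$ as well. A \emph{menu} gives each block a scheme $\pi^c$, all with the same mean. Put
\[
W=\sum_{c\in\mathcal C}\sum_{k\in c}\mu_k\,\pi^c(v_k),\qquad \gap(c,d)=\pi^c(f_c)-\pi^d(f_c).
\]
The menu is \emph{incentive compatible} (IC) if all gaps are nonnegative.

Let $\mathcal J_c\subseteq[N]^c$ contain every action profile that the block $c$ plays at some belief. Consider the following program in the variables $x\in\Delta_M$ and $z^c_{\bj}\in\R^M_+$, $\bj\in\mathcal J_c$:
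\begin{equation}\label{eq:lp}
\begin{aligned}
\max\quad&\sum_{c}\sum_{\bj\in\mathcal J_c}\sum_{k\in c}\mu_k\ip{z^c_{\bj}}{L_{j_k}}\\
\text{subject to}\quad&\sum_{\bj\in\mathcal J_c}z^c_{\bj}=x&&\text{for all }c,\\
&\ip{z^c_{\bj}}{F^k_{j_k}-F^k_{j'}}\ge0&&\text{for all }c,\ \bj\in\mathcal J_c,\ k\in c,\ j'\in[N],\\
&\sum_{\bj\in\mathcal J_c}\ip{z^c_{\bj}}{F^c_{j_c}}\ge\sum_{\bj\in\mathcal J_d}f_c(z^d_{\bj})&&\text{for all }c\ne d.
\end{aligned}
\end{equation}
It becomes a linear program when each maximum $f_c(z^d_{\bj})$ is replaced by a variable that bounds its $N$ terms.

\begin{lemma}\label{lem:merge}
Every feasible solution of~\eqref{eq:lp} is an IC menu whose $W$ is at least the objective. Conversely, merging signals turns any IC menu into a feasible solution whose objective is the original $W$ and whose gaps are no smaller. Hence the optimum is the maximum of $W$ over IC menus.
\end{lemma}
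\begin{proof}
In a feasible solution $j_k\in BR^k(z^c_{\bj})$. So the last constraint says $\gap(c,d)\ge0$, and $v_k(z^c_{\bj})\ge\ip{z^c_{\bj}}{L_{j_k}}$.

Given an IC menu, let $z^c_{\bj}$ be the sum of the signals of $\pi^c$ at which $c$ plays $\bj$. The best-response inequalities survive addition. By linearity, the objective equals $W$, and the left side of the last constraint equals $\pi^c(f_c)$. By subadditivity, its right side is at most $\pi^d(f_c)$.
\end{proof}

For the partition into singletons, \eqref{eq:lp} is the truthful program of~\cite{xu}, and we call its optimum $\Vtrue$. For the partition into classes of twins, we call the optimum $\Vpool$. From now on, menus are indexed by the classes unless we say otherwise. A menu is \emph{separating} if $\gap(c,d)>0$ whenever $c$ is not flat and $d\neq c$. Such a menu is IC, since the gaps of the flat class are zero.

\begin{lemma}\label{lem:sep}
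Every game has a separating menu, and one can be computed in polynomial time.
\end{lemma}
\begin{proof}
With a single class there is nothing to prove. Fix classes $c\ne d$ with $c$ not flat. Let $\mathcal N$ be the vector space of finitely supported signed measures $\nu$ on $\Delta_M$ with $\int b\,d\nu(b)=0$. It contains $\delta_b-\sum_ib_i\delta_{e_i}$ for every belief $b$, where the $e_i$ are the vertices of $\Delta_M$. So a function that integrates to zero against all of $\mathcal N$ is linear.

We claim that some $\nu\in\mathcal N$ has $\nu(f_c)>0\ge\nu(f_d)$. Suppose not. As $f_c$ is not linear, there is $\nu_0\in\mathcal N$ with $\nu_0(f_c)=1$, and then $\lambda=\nu_0(f_d)>0$. If $\nu(f_c)=0$, the supposition applied to $\nu_0+t\nu$ gives $\lambda+t\nu(f_d)>0$ for all real $t$, so $\nu(f_d)=0$. Applying this to $\nu-\nu(f_c)\nu_0$ shows that $\nu(f_d-\lambda f_c)=0$ for every $\nu\in\mathcal N$. Thus $f_d-\lambda f_c$ is linear, contradicting $c\neq d$.

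The positive and negative parts of this $\nu$ have the same first moment, and hence the same mass. After normalization they are two schemes $\rho^+,\rho^-$ with the same mean. Give $\rho^+$ to each class that strictly prefers it, and $\rho^-$ to the others. This menu is IC. Class $c$ receives $\rho^+$ and class $d$ receives $\rho^-$, so $\gap(c,d)>0$. The uniform mixture of these menus over all pairs $(c,d)$ is separating.

The gaps involve only the representatives, so for the computation we delete all other types. By Lemma~\ref{lem:merge}, program~\eqref{eq:lp} with $\mathcal J_c=[N]$ then has a separating feasible solution. We find one by maximizing the smallest of the relevant gaps, which is a linear program of polynomial size.
\end{proof}

We can now state the main result. Throughout, $\epsilon\in(0,1)$, and $\eta$ is the largest power of two smaller than $\epsilon$.

\begin{theorem}\label{thm:main}
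For every game and every common rule $\psi$, we have $V^*_\psi=\Vpool$. This value and an $\epsilon$-sigBSE with at most $N^r$ signals per report can be computed in time
\[
\poly\big(n,\,N^r,\,\log(1/\epsilon)\big).
\]
They can also be computed in time $n^{O(M)}\poly\log(1/\epsilon)$. The algorithm needs to know only the report $\chi([K])$ that the rule selects when all reports tie.
\end{theorem}
\begin{proof}
Under a common rule, all members of a class $c$ make the same report $l(c)$. So for any commitment $\bpi$, the menu $(\pi^{l(c)})_c$ is IC and has $W=V_\psi(\bpi)$. Lemma~\ref{lem:merge} gives $V^*_\psi\le\Vpool$.

For the converse, mix an optimal solution of~\eqref{eq:lp}, with weight $1-\eta$, and the menu of Lemma~\ref{lem:sep}, with weight $\eta$. The mixture is separating and has $W\ge(1-\eta)\Vpool>\Vpool-\epsilon$. Merging signals preserves both properties and leaves at most $|\mathcal J_c|$ signals in the scheme of class $c$.

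There are at most $K$ classes, so we can choose a surjection $\kappa$ from reports to classes that maps $\chi([K])$ to the flat class, if there is one. On report $l$, offer the scheme of class $\kappa(l)$. A type in a class $c$ that is not flat has $A_k=\kappa^{-1}(c)$. A flat type has $A_k=[K]$ and reports $\chi([K])$. Every type therefore receives the scheme of his class, and the leader's payoff is $W$.

The running time is polynomial in $n$, $\max_c|\mathcal J_c|$ and $\log(1/\epsilon)$. Taking all profiles in which the inert types use their dominant actions gives $|\mathcal J_c|\le N^r$. Alternatively, the profiles that are actually played can be listed in time $n^{O(M)}$ by Lemma~\ref{lem:profiles}.
\end{proof}

The theorem also measures how much the truthful program overstates the value.

\begin{corollary}\label{cor:ratio}
Every reporting rule satisfies $V^*_\psi\le\Vtrue$. Moreover:
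\begin{enumerate}[(a)]
\item For a common rule, $V^*_\psi\ge\Vtrue/r$, and a commitment with payoff at least $(1-\epsilon)\Vtrue/r$ can be computed in time $\poly(n,\log(1/\epsilon))$. For every $r$, some game with $K=r$ has $\Vtrue=1$ and $V^*_\psi=1/r$.
\item If $r=1$ and every flat type is inert, then $V^*_\psi=\Vtrue$ for every reporting rule, and the commitment of Theorem~\ref{thm:main} is an $\epsilon$-sigBSE for all rules at once.
\end{enumerate}
\end{corollary}
\begin{proof}
The schemes $\pi^{\psi_k(\bpi)}$ form an IC menu for the partition into singletons, which gives the upper bound.

For (a), take an optimal truthful menu. In each class choose a type who is not inert and maximizes $\mu_k\pi^k(v_k)$ among such types, or any type if all are inert. Give his scheme to the whole class. The resulting menu is IC. Inert types contribute as before, and the other types of each class contribute at least $1/r$ of their former total. Now mix with a separating menu and assign reports as in Theorem~\ref{thm:main}. The extremal game is given in Appendix~\ref{app:proofs}.

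For (b), part (a) gives $\Vpool=\Vtrue$. Under any rule, a type who is not flat receives the scheme of his class, and the reports of inert types do not affect the payoff.
\end{proof}

For priority rules in arbitrary games, Proposition~\ref{prop:priority} in Appendix~\ref{app:geom} gives a running time of $(KN)^{O(K)}\poly(n,\log(1/\epsilon))$, with no dependence on $|\hat\Xi|$.

\section{Commitment against Adversarial Ties}\label{sec:adv}
So far, ties between actions have favored the leader. A cautious leader may want a guarantee that holds for every rational follower. Define
\[
\underline v_k(z)=\min_{j\in BR^k(z)}\ip{z}{L_j},\qquad
\underline V(\bpi)=\sum_k\mu_k\min_{l\in A_k(\bpi)}\pi^l(\underline v_k),\qquad
\Vadv=\sup_{\bpi}\underline V(\bpi).
\]
Here the factor $N^r$ disappears. Twins have the same full-dimensional best-response regions, and an adversary gives the leader no reason to use the boundaries, so one signal per region is enough.

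Call a column $a$ of $F^k$ \emph{essential} if some strictly positive $z$ has $\ip za>\ip z{a'}$ for every column $a'\ne a$. Let $E_k$ be the set of essential columns, viewed as vectors. For a class $c$ and $a\in E_c$, define the \emph{cell}
\[
Z^c_a=\{z\in\R^M_+:\ip za=f_c(z)\}.
\]
For $k\in c$, write $f_k=\lambda_kf_c+\ip{\cdot}{h_k}$, with $\lambda_k=1$ if $c$ is flat. By Lemma~\ref{lem:twins}, the cells of $c$ are full-dimensional convex cones that cover $\R^M_+$, and $\lambda_ka+h_k$ is a column of $F^k$. Put
\[
w_{k,a}(z)=\min\{\ip z{L_j}:F^k_j=\lambda_ka+h_k\}.
\]
This function is concave and superadditive, and
\begin{equation}\label{eq:w}
\underline v_k\le w_{k,a}\text{ on }Z^c_a,\quad\text{with equality in the interior of }Z^c_a\text{ in }\R^M.
\end{equation}
Indeed, the actions in the minimum are best responses throughout the cell. If $j$ is a best response at an interior point, then $\ip{\cdot}{\lambda_ka+h_k-F^k_j}$ is nonnegative on the cell and vanishes at that point, so it is identically zero. A flat type has the single cell $\R^M_+$, and we write $w_k$ for his function.

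Let $\mathcal Q$ be the set of IC menus of the form $\pi^c=(z^c_a)_{a\in E_c}$ with $z^c_a\in Z^c_a$. The gaps $\sum_a\ip{z^c_a}{a}-\sum_af_c(z^d_a)$ are concave in $z$, and so is
\[
\Phi(z)=\sum_{c\text{ not flat}}\ \sum_{k\in c}\mu_k\sum_{a\in E_c}w_{k,a}(z^c_a)+\sum_{k\text{ flat}}\mu_k\min_{d}\sum_{a\in E_d}w_k(z^d_a).
\]
With one auxiliary variable for each minimum or maximum, maximizing $\Phi$ over $\mathcal Q$ is a linear program of polynomial size.

\begin{theorem}\label{thm:adv}
In every game, $\Vadv=\max_{\mathcal Q}\Phi$. A commitment with at most $N$ signals per report and $\underline V(\bpi)>\Vadv-\epsilon$ can be computed in time $\poly(n,\log(1/\epsilon))$.
\end{theorem}
\begin{proof}
Given $\bpi$, choose an optimal report $l(c)$ for each class. Assign each signal of $\pi^{l(c)}$ to a cell of $c$ that contains it, and let $z^c_a$ be the sum of the signals assigned to $Z^c_a$. As in Lemma~\ref{lem:merge}, the gaps do not decrease, so $z\in\mathcal Q$. A type $k\in c$ may report $l(c)$. By~\eqref{eq:w} and superadditivity, he then gives the leader at most $\sum_aw_{k,a}(z^c_a)$. A flat type may report $l(d)$ for any class $d$, and then gives her at most $\sum_aw_k(z^d_a)$. Hence $\underline V(\bpi)\le\Phi(z)$.

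For the converse, take one interior point of each cell of each class, and scale these points so that together they form a scheme. Mix the menu that gives this scheme to every class with a separating menu, in equal parts, and merge by cells as above. The result $z^\circ\in\mathcal Q$ is separating. Each of its vectors is interior to its cell, because it is the sum of an interior point and other points of that cone.

Let $z^*$ maximize $\Phi$, and take the vector average $z=(1-\eta)z^*+\eta z^\circ$. Its vectors are again interior, and by concavity it is separating and $\Phi(z)\ge(1-\eta)\Phi(z^*)$. On report $l$, offer the scheme that $z$ gives to the class of type $l$. Each type who is not flat receives the scheme of his own class, and each flat type can choose among all the schemes. All signals are strictly positive vectors, so equality holds in~\eqref{eq:w} in both cases. This commitment therefore has $\underline V=\Phi(z)$.
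\end{proof}

\begin{corollary}\label{cor:generic}
Fix $M,N,K$. For Lebesgue-almost all follower payoffs, and for all $L$ and $\mu$, we have $r=1$, every flat type is inert, and $\Vadv=\Vtrue$. The value is then the same for every way of breaking ties between reports and between actions.
\end{corollary}
\begin{proof}
Assume $N\ge2$, the other case being trivial. We exclude three null sets.

First, suppose two types that are not flat are twins. By Lemma~\ref{lem:twins}, $M\geq2$ and a difference of two columns of one type is parallel to a difference of two columns of the other. This is a nontrivial polynomial condition.

Second, a flat type has a weakly dominant action. It is strictly dominant unless two entries in a row of his payoff matrix coincide.

Third, consider $\max_{b\in\Delta_M}\min_{j'\ne j}\ip b{F^k_j-F^k_{j'}}$. Adding $t\one$ to $F^k_j$ raises it by $t$, so by Fubini's theorem it vanishes only on a null set. Elsewhere, an action that is a best response to some belief is the unique best response to some belief. Its column is then essential and is not repeated.

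Outside these sets, take an optimal solution of the truthful program. Keep the schemes of the types that are not flat, and give the flat class the uninformative scheme $(x)$. By subadditivity, no type strictly prefers $(x)$ to his own scheme. We obtain a point of $\mathcal Q$ with $\Phi=\Vtrue$, so $\Vadv\ge\Vtrue$. The value under any tie-breaking lies between $\Vadv$ and $\Vtrue$ by Corollary~\ref{cor:ratio}.
\end{proof}

\section{Limits of Efficient Computation}
We first show that Theorem~\ref{thm:main} and the factor $r$ of Corollary~\ref{cor:ratio} cannot be substantially improved.

\begin{theorem}\label{thm:hard}
Parts (a)--(c) concern the smallest-index rule.
\begin{enumerate}[(a)]
\item Suppose $\mathrm P\ne\mathrm{NP}$. For no $\delta\in(0,1)$ can a polynomial-time algorithm distinguish $V^*_\psi=1$ from $V^*_\psi\le r^{\delta-1}$ in games with $r\geq2$. For no fixed $\epsilon<1$ can an $\epsilon$-sigBSE be computed in polynomial time in all games.
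\item Under the Exponential Time Hypothesis, neither $V^*_\psi$ nor a $(1/K)$-sigBSE can be computed in time $g(r)\,n^{o(r)}$ or in time $g(M)\,n^{o(M)}$, for any computable $g$.
\item Computing $V^*_\psi$ is NP-hard for $N=2$.
\item For priority rules, computing $V^*_\psi$ is NP-hard for $r=2$ and $N=7$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. For (a) and (b), all types are twins, so the leader must serve them with one belief, and the sets of types she can serve encode independent sets. For (d), two twins can be separated only by using the first two reports, and all pairs of twins compete for those reports.

We next return to the question, raised in~\cite{lizhu}, of whether the supremum is attained. It is hard even in games whose value is easy to compute. The same holds for the question of whether signaling helps the leader at all.

\begin{theorem}\label{thm:exist}
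Consider games with $r=1$ under the smallest-index rule. Deciding whether a sigBSE exists is NP-complete, and deciding whether $V^*_\psi>\Vbse$ is coNP-complete. Both problems remain hard when $N=2$, no type is flat, and the leader cares only about the follower's action.
\end{theorem}

The proof, also in Appendix~\ref{app:proofs}, extends the argument of Section~\ref{sec:example}. In the games we construct, a commitment that attains the value leaves every type with no gain from information. All types then report alike, so the value is attained only if it can be attained without signals.

\section{Conclusion}
When the follower's types share a rule for breaking ties between reports, the leader loses exactly the ability to treat twins differently. This reduces the equilibrium problem of Li and Zhu to one linear program, which has polynomial size for almost every game and an optimal exponent in general. Against fully adversarial ties, a program of polynomial size suffices in every game. The incentives that separate the types are proportional to $\epsilon$, so these results rely on a follower who optimizes exactly. We have not addressed followers who tolerate a fixed loss.

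\appendix
\section{Geometry of Best Responses}\label{app:geom}
\begin{lemma}\label{lem:twins}
We have $f_k=\max_{a\in E_k}\ip\cdot a$ on $\R^M_+$. For $\lambda>0$, $f_k=\lambda f_l+\ip\cdot h$ holds if and only if $E_k=\lambda E_l+h$. The sets $E_k$, an interior point of each cell, the classes of twins and the coefficients $\lambda_k,h_k$ are computable in polynomial time.
\end{lemma}
\begin{proof}
The strictly positive vectors at which distinct columns take distinct values are dense in $\R^M_+$. Near each of them, $f_k$ agrees with an essential column. Continuity gives the first claim. It also follows that $E_k$ consists exactly of the vectors $a$ with $f_k=\ip\cdot a$ on some nonempty open set. These two facts give the second claim.

A column $a$ is essential if and only if the system $z\ge\one$, $\ip z{a-a'}\ge1$ for all columns $a'\ne a$, is feasible. A solution is an interior point of the cell. To compare the sets $E_k$, subtract from each its centroid and, unless it is a singleton, divide by the largest absolute coordinate. Two types are twins exactly when the resulting sets agree, and the normalizations give $\lambda$ and $h$.
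\end{proof}

\begin{lemma}\label{lem:profiles}
The action profiles played at beliefs in $\Delta_M$ can be listed in time $n^{O(M)}$.
\end{lemma}
\begin{proof}
The profile at $b$ is determined by the signs of the $H\le(K+1)N^2$ forms $\ip b{F^k_j-F^k_{j'}}$ and $\ip b{L_j-L_{j'}}$. The maximum number $s(H,M)$ of sign patterns of $H$ affine forms on $\R^M$ satisfies the standard recurrence $s(H,M)\le s(H-1,M)+2s(H-1,M-1)$, so it is at most $(2H+1)^M$. Add the forms one at a time, and test the three extensions of each current pattern by linear programming.
\end{proof}

\begin{proposition}\label{prop:priority}
For every game and priority rule, the value and an $\epsilon$-sigBSE can be computed in time $(KN)^{O(K)}\poly(n,\log(1/\epsilon))$. Deciding whether some commitment has payoff at least a given rational number is in NP.
\end{proposition}
\begin{proof}
Like Li and Zhu, we fix the map $\gamma:[K]\to[K]$ from types to reports. Take variables $x\in\Delta_M$ and $z^l_{\bj}\in\R^M_+$ for $l\in[K]$ and $\bj\in[N]^K$. Require $\sum_{\bj}z^l_{\bj}=x$, and $j_k\in BR^k(z^l_{\bj})$ for all $k$. With $u^l_k=\sum_{\bj}\ip{z^l_{\bj}}{F^k_{j_k}}$, require also $u_k^{\gamma(k)}\ge u_k^l$, strictly when $l$ precedes $\gamma(k)$ in the ordering of type $k$. The objective is $\sum_k\mu_k\sum_{\bj}\ip{z^{\gamma(k)}_{\bj}}{L_{j_k}}$.

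Each solution is a commitment that induces $\gamma$, with payoff at least the objective. Conversely, take a commitment that induces $\gamma$, and merge the signals at which all $K$ types play the same profile. This preserves every $\pi^l(f_k)$, so it gives a solution whose objective is the original payoff. We test feasibility by maximizing the least slack in the strict inequalities. If a solution exists, we average it, with weight $\eta$, with an optimum of the system with weak inequalities. The average is a solution within $\eta$ of that optimum. Trying all $K^K$ maps proves the first claim.

For fixed $l$, each $z^l_{\bj}$ contributes a vector in $\R^{M+K+1}$ to the mean, the utilities $u^l_k$ and the objective. By Carath\'eodory's theorem for cones, we can rescale these variables so that the total is unchanged and at most $M+K+1$ of them are nonzero. The map $\gamma$ and the surviving profiles form a certificate that linear programming checks in polynomial time.
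\end{proof}

\section{Full Proofs}\label{app:proofs}
For a graph $G$ on $[m]$, let $\alpha(G)$ be its independence number and $\Gamma(v)$ the set of neighbors of $v$. We use three known results.
\begin{itemize}
\item Deciding whether $\alpha(G)\ge q$ is NP-complete, and so is the corresponding problem for cliques~\cite{karp}.
\item For every $\delta>0$, approximating $\alpha(G)$ within a factor $m^{1-\delta}$ is NP-hard~\cite{zuck}.
\item Under the Exponential Time Hypothesis, $\alpha(G)\ge q$ cannot be decided in time $g(q)m^{o(q)}$ for any computable $g$~\cite{chkx}.
\end{itemize}
We specify a follower action by its expected payoff as a function of the belief $b$.

Several constructions share the following form. The prior is uniform. All types have the same \emph{ordinary} actions, which pay the leader 0 and have maximum payoff $f(b)$. Each type also has \emph{bonus} actions, which pay the leader 1 and pay him at most $f(b)$. Then $f_k=f$ for all $k$, so all types report alike under a common rule, and
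\begin{equation}\label{eq:bonus}
V^*_\psi=\frac1K\max_{b\in\Delta_M}\#\{k:\text{some bonus action of $k$ pays him }f(b)\}.
\end{equation}

\begin{proof}[The extremal game of Corollary~\ref{cor:ratio}]
Let the leader's actions be the $2K$ vertices of a complete bipartite graph with sides of size $K$, and split its edges into $K$ perfect matchings. The ordinary actions pay $b_i$, one for each vertex $i$. For each edge $uw$ of the $k$th matching, type $k$ has a bonus action paying $\frac12(b_u+b_w)-\sum_{i\ne u,w}b_i$. It is a best response exactly when $b$ is uniform on $\{u,w\}$. Hence $r=K$, and~\eqref{eq:bonus} gives $V^*_\psi=1/K$. Now let the leader play uniformly and, on report $k$, reveal the edge of the $k$th matching that contains her action. Every report gives every type $1/2$, so this menu is IC and $\Vtrue=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given $G$ and $2\le q\le m$, define a graph $H$ on $[q]\times[m]$. Two distinct vertices $(c,u)$ and $(d,v)$ are adjacent if $c=d$, or $u=v$, or $uv$ is an edge of $G$. Then $\alpha(H)=\min\{q,\alpha(G)\}$, and each layer $H_c=\{c\}\times[m]$ is a clique.

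\emph{(a)} The leader's actions are the vertices of $H$. The ordinary actions pay $b(H_c)$, for $c\in[q]$. There are $q$ types, and for each $w\in H_c$, type $c$ has a bonus action paying $b_w-b(\Gamma(w))$, with neighbors taken in $H$. This payoff equals $f(b)$ exactly when $b(\Gamma(w))=0$ and $b_w=f(b)$. Since $f(b)>0$, the vertices with this property are independent. If $b$ is uniform on an independent set, all of its members have the property. Thus $r=K=q$, and~\eqref{eq:bonus} gives
\[
V^*_\psi=\min\{q,\alpha(G)\}/q.
\]
Suppose an algorithm accepts value 1 and rejects values at most $r^{\delta-1}$. Run it for all $q$, and let $q^*$ be the largest accepted $q$, or 1 if there is none. Then $(q^*)^\delta\le\alpha(G)\le q^*$, which approximates $\alpha(G)$ within $m^{1-\delta}$. This proves the first claim.

For the second claim, note that the payoff of a given commitment can be evaluated in polynomial time. The payoff of an $\epsilon$-sigBSE distinguishes the two cases whenever $r^{\delta-1}\le1-\epsilon$. The remaining values of $r$ are bounded, and Theorem~\ref{thm:main} handles them.

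\emph{(b)} The game in (a) has $r=q$ and size polynomial in $m$, and its value tells whether $\alpha(G)\ge q$. We now build such a game with $M=2q$. We may assume that $G$ is not complete. Write a belief as $b=(y_c,y'_c)_{c\in[q]}$. The ordinary actions pay
\[
\ell_{c,t}(b)=t\,y_c+(5m^2-t^2)\,y'_c,\qquad c\in[q],\ t\in[2m].
\]
Call a vertex $(c,v)$ of $H$ \emph{tight} if $\ell_{c,2v}(b)=f(b)$. Since $f(b)>0$, a layer with a tight vertex has $(y_c,y_c')\ne0$. Then $\ell_{c,t}(b)$ is strictly concave or strictly increasing in $t$, so it has one maximizer or two consecutive ones. Each layer thus has at most one tight vertex. Conversely, any choice of one vertex $(c,v_c)$ per layer is tight at some belief: take $(y_c,y_c')$ proportional to $(4v_c,1)$, and scale the pairs so that their maxima agree.

There is one type for each nonadjacent pair $\{(c,u),(d,v)\}$ of $H$. His single bonus action pays $\frac12(\ell_{c,2u}+\ell_{d,2v})$, and is a best response exactly when both vertices are tight. By~\eqref{eq:bonus}, $KV^*_\psi=\binom q2$ if and only if $\alpha(G)\ge q$.

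This proves both bounds for the value. In both games the value is a multiple of $1/K$, so rounding up the payoff of a $(1/K)$-sigBSE recovers it.

\emph{(c)} Let $G$ have $e\ge1$ edges. We decide whether it has a clique of size $t$, where $2\le t<m$. Put $q=m-t$. The leader's actions are the vertices. Leaving pays the follower 0 and the leader 1, and entering pays the leader 0. For each vertex $v$ there is a type of weight $qe$, to whom entering pays $qb_v-1$. For each edge $uv$ there is a type of weight 1, to whom entering pays $b_u+b_v$. The prior is proportional to the weights, and we multiply the leader's payoff by their total.

If a clique of size $t$ exists, the leader plays uniformly on its complement and sends no information. All vertex types leave, as do the edge types inside the clique. She earns $qem+\binom t2$.

Suppose there is no such clique. The edge types are flat, so they all receive one scheme $\pi$. Let $p$ be the probability that its belief has support smaller than $q$. At such a belief, $\sum_v\max\{qb_v-1,0\}\ge1$. The vertex types could also choose $\pi$, so their utilities sum to at least $p$. Entering pays them at most $q$, so their entry probabilities sum to at least $p/q$. A belief with support at least $q$ vanishes on at most $t$ vertices, and so makes at most $\binom t2-1$ edge types leave. The leader therefore earns at most
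\[
qe\,(m-p/q)+pe+\tbinom t2-1=qem+\tbinom t2-1.
\]

\emph{(d)} Given $G$ and $q\ge2$, let the leader's actions be $[m]\times\{0,1\}^2$. View $B_v=\{v\}\times\{0,1\}^2$ as a $2\times2$ array. For each vertex $v$ there are two types $(v,1)$ and $(v,2)$, and the prior is uniform. The first orders the reports as $1,2,3,\dots,K$ and the second as $2,1,3,\dots,K$. Both have five actions that pay the leader 0: one pays the follower 1, and the others pay him $2qb_i$ for $i\in B_v$. Let $f_v$ be their maximum. Type $(v,1)$ has a bonus action for each row $P$ of $B_v$, and type $(v,2)$ for each column $P$. This action pays the leader 1 and pays the follower
\[
\tfrac13\big(1+2q\,b(P)\big)-b(B_v\setminus P)-\sum_{u\in\Gamma(v)}b(B_u).
\]
The payoff is at most $f_v(b)$. Equality holds exactly when both entries of $b$ on $P$ equal $1/(2q)$ and the subtracted terms vanish. So $(v,1)$ and $(v,2)$ are twins. On vectors supported in $B_v$, the function $f_v$ is not linear, while $f_u$ is linear for $u\ne v$. Hence $r=2$.

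If $S$ is an independent set of size $q$, the leader plays uniformly on $S\times\{0,1\}^2$. She reveals the row index on report 1 and the column index on every other report. All reports give all types utility 1, so $(v,1)$ reports 1 and $(v,2)$ reports 2. For $v\in S$, both always take a bonus action, and the payoff is at least $2q/K$.

For an arbitrary commitment, let $p_{v,1},p_{v,2}$ be the probabilities that the two types take a bonus action. A bonus action requires $b(B_v)=1/q$, so each probability is at most $q\,x(B_v)$. If the twins report alike, the same bound holds for $p_{v,1}+p_{v,2}$, because no belief suits both. If they report differently, then $(v,1)$ reports 1. At any belief, the vertices whose types take a bonus action are independent, so the sum of $p_{v,1}$ over the vertices of this second kind is at most $\alpha(G)$. Altogether, $KV^*_\psi\le q+\alpha(G)$. This is less than $2q$ when $\alpha(G)<q$.
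\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
When $r=1$, Theorem~\ref{thm:main} computes $V^*_\psi$ in polynomial time. Existence of a sigBSE is then in NP by Proposition~\ref{prop:priority}. The condition $\Vbse\ge V^*_\psi$ is in NP too: guess the action profile and solve a linear program for the belief.

For hardness, we decide whether $\alpha(G)\ge q$. We may assume that $q\ge3$, that $m\ge4q$, and that every vertex is nonadjacent to at least $2q$ others. To arrange this, increase the target by 2, and add two disjoint cliques whose size is twice the new target.

The leader's actions are the vertices. There is a type for each set $S$ that is a single vertex or an edge. An edge has weight $\omega_S=1$, and $\{v\}$ has weight $m-\deg v$. Thus $\sum_{S\ni v}\omega_S=m$ for every $v$. The prior is $\omega_S/\Omega$, where $\Omega$ is the total weight. Entering pays both players 0. Leaving pays the leader 1 and pays type $S$ the amount $q\,b(S)-1$.

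The vector $q\one_S-\one$ has entries of both signs, so no type is flat. If $S$ and $S'$ are twins, then $q\one_S-\one$ and $q\one_{S'}-\one$ are parallel by Lemma~\ref{lem:twins}. A coordinate outside $S\cup S'$ shows that they are equal, so $S=S'$. Hence $r=1$.

\emph{The value is at most $qm/\Omega$.} For a commitment with mean $x$, let $y^S\le x$ be the sum of the signals after which type $S$ leaves. His utility is $u_S=q\,y^S(S)-|y^S|\ge0$. Therefore
\begin{equation}\label{eq:rent}
\Omega\,V_\psi(\bpi)=\sum_S\omega_S|y^S|\le\sum_S\omega_S\big(q\,x(S)-u_S\big)=qm-\sum_S\omega_Su_S.
\end{equation}

\emph{The value is at least $qm/\Omega$.} Give type $S$ the scheme with the two signals $y/m$ and $(\one-y)/m$, where $y$ is chosen as follows. For $S=\{v\}$, let $y=\one_{\{v\}}+\frac12\one_B$, where $B$ consists of $2q-2$ other vertices not adjacent to $v$. For an edge $S$, let $y=\one_B$, where $B\supseteq S$ has $2q$ vertices. In both cases
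\[
|y|=q|S|=q\,y(S),\qquad q\,y(S')\le|y|\quad\text{for every type }S'.
\]
Also $q\,(\one-y)(S')\le2q\le|\one-y|$. So every scheme gives every type utility 0, and the menu is IC. Type $S$ leaves after the first signal of his own scheme, which has probability $q|S|/m$. Since $\sum_S\omega_S|S|=m^2$, we get $W\ge qm/\Omega$. By Theorem~\ref{thm:main} and~\eqref{eq:rent}, $V^*_\psi=qm/\Omega$.

\emph{A sigBSE exists if and only if $\Vbse=V^*_\psi$.} In a sigBSE, \eqref{eq:rent} forces $u_S=0$ for all $S$. Every report guarantees utility 0, so all reports tie and all types report 1. The payoff is then an average of payoffs at beliefs shared by all types, and so is at most $\Vbse$. Conversely, if $\Vbse=V^*_\psi$, an optimal uninformative commitment is a sigBSE.

\emph{We have $\Vbse=V^*_\psi$ if and only if $\alpha(G)\ge q$.} At a belief $b$, the total weight of the types who leave is
\[
\sum_{S:\,q\,b(S)\ge1}\omega_S\le\sum_S\omega_S\,q\,b(S)=qm.
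\]
Equality holds exactly when $q\,b(S)\in\{0,1\}$ for every vertex and every edge $S$. This says that $qb$ is the indicator vector of an independent set of size $q$.
\end{proof}

\end{document}
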